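\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Like}{\mathcal{L}}
\newcommand{\Orth}{\mathcal{O}}
\newcommand{\Succ}{\mathcal{S}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\ms}{\mu^*}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{C_{\mathrm{gap}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Exact Failure Exponent of Randomly Initialized EM\\
for Gaussian Mixtures: Worst-Case and Typical Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin, Zhang, Balakrishnan, Wainwright and Jordan constructed a well-separated uniform mixture of $M$ spherical Gaussians on which population EM, started from random samples, succeeds with probability at most $e^{-cM}$ for an unspecified $c>0$. We determine the optimal exponent and show that typical mixtures attain it. The worst-case success probability over well-separated mixtures lies between $e^{-M}$ and $2e^{-M+2\sqrt M}$. If the means are drawn from $\N(0,\sigma^2I_d)$ with $\sigma\ge2$ and $d\ge(\log M)^3$, then for all but a vanishing fraction of draws the success probability is $e^{-(1+o(1))M}$, and a typical run ends with a log-likelihood gap of $(1+o(1))\sigma^2d/(2e)$. For fixed $\sigma$, seeding by $k$-means++ only changes the exponent from $1$ to $\sigma^{-2}\log(1+\sigma^2)$. First-order EM also has exponent $1$ on typical mixtures, once $\sigma$ is polynomially large.
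\end{abstract}

\section{Introduction}

A Gaussian mixture model (GMM) is commonly fitted by running the EM algorithm~\cite{dlr} from several random starting points and keeping the best output. The cost of this procedure is set by the probability that one run succeeds. We study this probability in the most favorable setting: the sample is infinite, the $M$ components are equally weighted, spherical and well separated, and only their means are estimated.

The local behavior of EM is well understood. It converges to the truth from any start that places one center near each mean, provided that the separation is a large multiple of $\sqrt{\log M}$~\cite{kc,sn}. Global convergence is known for two components~\cite{xhm,dtz}. For $M\ge3$, Jin et al.~\cite{jin} showed that bad local maxima exist. They also built a mixture on which EM, initialized at $M$ random samples, stays far below the optimal likelihood with probability at least $1-e^{-cM}$. Its means lie on a line and form a Cantor-like hierarchy with about $\log_2M$ scales.

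Later work has described these obstructions or avoided them. Chen et al.~\cite{chen} showed that, under separation, local maxima are composed of one-fits-many and many-fit-one configurations. With estimated mixing weights, global convergence has been proved for a gradient method with order $M\log M$ fitted components~\cite{zhou}, and for EM in one dimension~\cite{bb}. Zhang et al.~\cite{zhang} showed that such gradient methods can need exponential time when the separation is polynomially smaller than $\sqrt d$. For Lloyd's algorithm, Awasthi et al.~\cite{awasthi} used many copies of a small bad configuration to defeat both uniform and $k$-means++ seeding. For the problem considered in~\cite{jin}, the bound of that paper has to our knowledge remained the best available.

\paragraph{A coupon-collector benchmark:}
A set of $M$ random samples misses about $M/e$ of the components, and it misses none with probability $M!/M^M=e^{-(1+o(1))M}$. This is why Dasgupta and Schulman~\cite{ds} start with extra centers. The calculation does not by itself show that EM fails, because a missed component can pull a spare center out of a neighboring cluster. It leaves two questions. How much can EM repair? And does exponentially likely failure require a specially designed mixture?

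Our first contribution settles the worst case: the smallest success probability of a well-separated mixture is $e^{-M+O(\sqrt M)}$. The constant $c$ in~\cite[Theorem~2]{jin} can therefore be taken to be $1-o(1)$, and no larger value is possible. No hierarchy of scales is needed. Indeed, every nearly orthogonal configuration with distinct pairwise distances, once dilated, has exponentially small success probability.

Our second and main contribution shows that the typical case has the same exponent as the worst case. For independent Gaussian means in dimension $d\ge(\log M)^3$, already at separation of order $\sqrt d$, EM repairs essentially nothing. To leading order, its final likelihood is determined by the number of components missed at initialization. The exceptions have \emph{super-exponentially} small probability. This strength lets us compute exact exponents, both for random initialization and for $k$-means++~\cite{av}. We also treat first-order EM, under a stronger separation condition. The dimension grows with $M$ in all of our failure results; we do not determine the optimal exponent in a fixed dimension.

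Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. The technical lemmas are proved in the appendix.

\section{Background and Preliminaries}\label{sec:prelim}

Throughout, $M\ge3$, $[M]=\{1,\dots,M\}$, and $\norm{\cdot}$ is the Euclidean norm. We call the true parameters \emph{means} and the fitted parameters \emph{centers}.

\subsection{Gaussian Mixture Models}

Given means $\bmu^*=(\ms_1,\dots,\ms_M)$ in $\R^d$, the data have law $\frac1M\sum_j\N(\ms_j,I_d)$. We write $\E_j$ for expectation over $X\sim\N(\ms_j,I_d)$. The population log-likelihood of centers $\bmu=(\mu_1,\dots,\mu_M)$, and its gap to the optimum, are
\[
\Like(\bmu)=\frac1M\sum_{j}\E_j\log\Big(\frac1{M(2\pi)^{d/2}}\sum_ie^{-\norm{X-\mu_i}^2/2}\Big),
\qquad G(\bmu)=\Like(\bmu^*)-\Like(\bmu)\ge0 .
\]
We put $a_{ji}=\norm{\ms_j-\mu_i}$ and $b_j=\min_ia_{ji}$. The mixture is \emph{$\xi$-separated} if its means are pairwise at distance at least $\xi$. It is \emph{well separated} if this holds with $\xi=\frac52\sqrt d+C_0\sqrt{\log M}$, where $C_0$ is a sufficiently large universal constant.

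The means are \emph{$(R,\eps)$-orthogonal} if $|\ip{\ms_j}{\ms_k}-R^2\mathbf 1\{j=k\}|\le\eps R^2$ for all $j,k$. In that case
\begin{equation}\label{eq:orth}
\Big|\,\big\|\textstyle\sum_j\alpha_j\ms_j\big\|^2-R^2\norm{\alpha}^2\Big|\le\eps R^2\norm{\alpha}_1^2
\qquad\text{for all }\alpha\in\R^M .
\end{equation}
In particular, squared distances between means lie in $[(2-4\eps)R^2,(2+4\eps)R^2]$.

\subsection{Expectation-Maximization Algorithm}

Define
\[
w_i(x)=\frac{e^{-\norm{x-\mu_i}^2/2}}{\sum_ke^{-\norm{x-\mu_k}^2/2}},\qquad
W_{ji}=\E_jw_i(X),\qquad \nu_{ji}=\E_j[w_i(X)(X-\ms_j)].
\]
Thus $W_{ji}$ is the weight that component $j$ gives to center $i$, and $\sum_iW_{ji}=1$. The \emph{load} of center $i$ is $n_i=\sum_jW_{ji}$. One step of EM replaces each $\mu_i$ by
\begin{equation}\label{eq:T}
T_i=\frac1{n_i}\sum_j\big(W_{ji}\ms_j+\nu_{ji}\big).
\end{equation}

\paragraph{First-order EM updates:}
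With step size $s\in(0,1)$, first-order EM replaces $\mu_i$ by $\mu_i+\frac{sn_i}M(T_i-\mu_i)$, a point of the segment from $\mu_i$ to $T_i$. The standard EM inequality states that, for every $\bmu'$,
\begin{equation}\label{eq:ascent}
\Like(\bmu')-\Like(\bmu)\ge\sum_i\frac{n_i}{2M}\big(\norm{\mu_i-T_i}^2-\norm{\mu_i'-T_i}^2\big).
\end{equation}
Hence $G(\bmu^t)$ is non-increasing along the iterates $\bmu^t$ of either algorithm. We write $\Succ$ for the event that the iterates converge to a global maximum.

\subsection{Random Initialization}

As in~\cite{jin}, \emph{random initialization} draws the centers independently from the mixture. That is, $\mu_i^0=\ms_{\ell(i)}+z_i$, with independent uniform \emph{labels} $\ell(i)\in[M]$ and independent \emph{offsets} $z_i\sim\N(0,I_d)$. In \emph{$k$-means++ seeding}, the first pair $(\ell(1),z_1)$ is drawn in the same way. The law of each later pair is reweighted in proportion to the squared distance from the resulting point to the nearest earlier center.

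A component is \emph{occupied} if it is the label of some center, and \emph{missed} otherwise. We let $U$ be the number of missed components.

\section{Main results}\label{sec:main}

We first exhibit regions that EM cannot leave, and then determine how often it falls into such a region.

\subsection{Structural properties}

\begin{definition}
Let $P\subseteq[M]$ be a set of centers with labels $\ell(i)$, $i\in P$. The configuration $\bmu$ is \emph{$r$-anchored on $P$} if $\norm{\mu_i-\ms_{\ell(i)}}\le r$ for all $i\in P$. It is \emph{$r$-locked on $P$} if, in addition, $a_{ji}\ge b_j+2r$ for all $i\in P$ and all $j\ne\ell(i)$.
\end{definition}

\begin{theorem}\label{thm:trap}
Suppose that $\theta=(|P|-|\ell(P)|)/M$ is positive, and that the means are $(R,\eps)$-orthogonal with $R\ge1$ and $\eps\le\theta/100$. Let $10\sqrt{\log(MR)}\le r\le\theta R/100$. If $\bmu$ is $r$-locked on $P$, then so is its EM update, and $G(\bmu)\ge\theta R^2/20$.
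\end{theorem}

The strategy of confining centers to invariant regions comes from~\cite[Lemma~1]{jin}, where distance between groups of means keeps the centers in place. Here all distances are nearly equal, and the trap maintains itself. Since $P$ wastes $\theta M$ centers, some other center must serve more than one component. That center moves into the interior of the simplex spanned by the means, where it is closer to \emph{every} mean than the means are to each other. It therefore shields all of $P$ from outside attraction.

\subsection{Algorithmic consequences}

Our first consequence identifies the worst case.

\begin{theorem}\label{thm:worst}
Run EM with random initialization.
\begin{enumerate}
\item[(a)] For every $M\ge3$ and $\gap>0$, there is a well-separated mixture for which
\[
\Pb\big[\forall t\ge0,\ \Like(\bmu^t)\le\Like(\bmu^*)-\gap\big]\ge1-2e^{-M+2\sqrt M}.
\]
\item[(b)] Every well-separated mixture has $\Pb(\Succ)\ge e^{-M}$. This also holds for first-order EM.
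\end{enumerate}
\end{theorem}

Exponentially likely failure holds on a dense open set of nearly orthogonal shapes.

\begin{theorem}\label{thm:every}
There are universal constants $c,M_0>0$ with the following property. Let $M\ge M_0$, and let $v_1,\dots,v_M$ be any $(1,\frac1{2000})$-orthogonal vectors with distinct pairwise distances. For all sufficiently large $R$, EM with random initialization on the means $\ms_j=Rv_j$ satisfies
\[
\Pb\big[\forall t\ge0,\ G(\bmu^t)\ge R^2/400\big]\ge1-e^{-cM}.
\]
\end{theorem}

We turn to typical mixtures. Let $M\to\infty$ and assume that
\begin{equation}\label{eq:model}
\ms_1,\dots,\ms_M\ \text{are i.i.d. }\N(0,\sigma^2I_d),\qquad \sigma\ge2,\qquad d\ge(\log M)^3,
\end{equation}
where $\sigma$ and $d$ may otherwise depend on $M$ arbitrarily. A statement holds \emph{for typical means} if it holds with probability $1-o(1)$ over~\eqref{eq:model}. Placing every center at the origin gives a gap of $(1+o(1))\sigma^2d/2$, so we measure the outcome of a run by
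\[
\Gamma=\inf_{t\ge0}\frac{G(\bmu^t)}{\sigma^2d/2}=\lim_{t\to\infty}\frac{G(\bmu^t)}{\sigma^2d/2}.
\]

\begin{theorem}\label{thm:typical}
Under~\eqref{eq:model}, run EM with random initialization.
\begin{enumerate}
\item[(a)] For all fixed $\delta,K>0$, typical means satisfy
$\Pb\big(|\Gamma-U/M|>\delta\mid\bmu^*\big)\le e^{-KM}$.
\item[(b)] $\Gamma\to1/e$ in probability.
\item[(c)] For every $\zeta>0$ there is $\delta>0$ such that typical means satisfy
\[
e^{-M}\le\Pb(\Succ\mid\bmu^*)\le\Pb(\Gamma\le\delta\mid\bmu^*)\le e^{-(1-\zeta)M}.
\]
\end{enumerate}
\end{theorem}

Thus $e^{(1+o(1))M}$ restarts are necessary and sufficient on a typical instance. The cause is \emph{hubness}, the tendency of high-dimensional points of slightly small norm to be the nearest neighbors of many other points~\cite{hubs}. We prove a large-deviation version of this effect: almost all the weight of the missed components goes to $o(M)$ centers. Most spare centers therefore feel almost no pull in the first step, and afterwards they are shielded.

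Because $K$ is arbitrary, part~(a) survives an exponentially large change of measure. This gives the exponent for a more careful seeding.

\begin{theorem}\label{thm:pp}
Under~\eqref{eq:model} with $\sigma$ fixed, run EM with $k$-means++ seeding, and let $J=\sigma^{-2}\log(1+\sigma^2)$. Then Theorem~\ref{thm:typical}(a) still holds. Moreover, for every $\zeta>0$ there is $\delta>0$ such that typical means satisfy
\[
e^{-(J+\zeta)M}\le\Pb(\Succ\mid\bmu^*)\le\Pb(\Gamma\le\delta\mid\bmu^*)\le e^{-(J-\zeta)M}.
\]
\end{theorem}

Our last result sharpens~\cite[Theorem~3]{jin} in the same way. First-order EM builds its shield gradually, and we use a larger separation to control the intervening steps.

\begin{theorem}\label{thm:first}
Under~\eqref{eq:model} with $\sigma\ge M^6\sqrt d$, all conclusions of Theorem~\ref{thm:typical} hold for first-order EM with random initialization and any step size $s\in(0,1)$.
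\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:trap}}

We need two lemmas, both proved in the appendix. The first is dimension-free. Upper bounds like the one in part~(a) are standard in local analyses of EM~\cite{kc,sn}. In the lower bound it is essential that the constant $1/3$ is smaller than $1/2$.

\begin{lemma}\label{lem:weights}
For arbitrary means and centers, all $i,j\in[M]$ and all $p\in(0,1]$:
\begin{enumerate}
\item[(a)] $M^{-2}e^{-a_{ji}^2/3}\le W_{ji}\le e^{-(a_{ji}-b_j)^2/8}$;
\item[(b)] $\norm{\nu_{ji}}\le W_{ji}\sqrt{2\log(1/W_{ji})}\le1$;
\item[(c)] $d+(1-p)b_j^2-\frac2p\log M\le-2\E_j\log\sum_ke^{-\norm{X-\mu_k}^2/2}\le\E_j\min_k\norm{X-\mu_k}^2\le d+b_j^2$.
\end{enumerate}
\end{lemma}

Let $B(\bmu)=\frac1M\sum_jb_j^2$. Applying part~(c) to both $\bmu$ and $\bmu^*$ gives
\begin{equation}\label{eq:gap}
(1-p)B(\bmu)-\tfrac2p\log M\le2G(\bmu)\le B(\bmu)+2\log M .
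\end{equation}

\begin{lemma}\label{lem:step}
Let the means be $(R,\eps)$-orthogonal with $R\ge1$ and $\eps\le1/100$.
\begin{enumerate}
\item[(a)] Suppose that $10\sqrt{\log(MR)}\le r\le R$ and that $\bmu$ is $r$-locked on $P$. Then $\sum_{i\in P}\sum_{j\ne\ell(i)}W_{ji}\le1/2$, and the next iterate of either algorithm is $r$-anchored on $P$.
\item[(b)] If $n_i\ge1$, then for every $j$,
\[
\norm{T_i}\le R\sqrt{1/n_i+\eps}+\sqrt{2\log M},\qquad
\norm{T_i-\ms_j}\le R\sqrt{1+1/n_i+4\eps}+\sqrt{2\log M}.
\]
\end{enumerate}
\end{lemma}

Now let $u=M-|\ell(P)|$ and $f=M-|P|$, so that $u-f=\theta M\ge1$. By Lemma~\ref{lem:step}(a), the update is $r$-anchored on $P$, and the $u$ components outside $\ell(P)$ give total weight at least $u-\frac12$ to the $f$ centers outside $P$. Hence $f\ge1$, and some center $k$ has
\[
\frac1{n_k}\le\frac f{u-1/2}=1-\frac{\theta M-1/2}{u-1/2}\le1-\frac\theta2 .
\]
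By Lemma~\ref{lem:step}(b), the updated configuration has $b_j\le R\sqrt{2-\theta/2+4\eps}+r$ for every $j$. It also has $a_{ji}\ge R\sqrt{2-4\eps}-r$ for $i\in P$ and $j\ne\ell(i)$. Therefore
\[
a_{ji}-b_j\ge\frac{(\theta/2-8\eps)R}{2\sqrt2}-2r\ge\frac{\theta R}7-2r\ge2r,
\]
and the update is locked.

Each center is within $R/2$ of at most one mean. In an anchored configuration, at most $|\ell(P)|+f=M-\theta M$ components therefore have $b_j\le R/2$, and so $B(\bmu)\ge\theta R^2/4$. With $p=1/2$, inequality~\eqref{eq:gap} gives $G(\bmu)\ge\theta R^2/16-2\log M$. This is at least $\theta R^2/20$, because $\log M\le r^2/100\le10^{-6}\theta R^2$. \qed

\subsection{Proofs of Theorems~\ref{thm:worst} and~\ref{thm:every}}

Call the means \emph{$\lambda$-tie-free} if, for each $j$, the $M$ distances $\norm{\ms_j-\ms_k}$, $k\in[M]$, differ pairwise by at least $\lambda$. Let $h(j)$ be the occupied component nearest to $j$, so that $h(j)=j$ when $j$ is occupied. A component is \emph{exposed} if it equals $h(j)$ for some missed $j$. Let $P_0$ be the set of centers whose labels are not exposed.

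If the means are $4r$-tie-free and $\max_i\norm{z_i}\le r$, the triangle inequality shows that at $\bmu^0$,
\begin{equation}\label{eq:start}
a_{ji}\ge b_j+2r\qquad\text{whenever }\ell(i)\ne h(j).
\end{equation}
If $i\in P_0$ and $j\ne\ell(i)$, then $\ell(i)\ne h(j)$. Hence $\bmu^0$ is $r$-locked on $P_0$. To apply Theorem~\ref{thm:trap}, it remains to bound $\theta_0=(|P_0|-|\ell(P_0)|)/M$ from below.

\paragraph{Theorem~\ref{thm:worst}(a):}
Take $d=M$ and $\ms_j=R\sqrt{1+j/(100M^2)}\,e_j$, where $e_j$ is the $j$th basis vector. These means are $(R,\frac1{100M})$-orthogonal. For $j\ne k$ we have $\norm{\ms_j-\ms_k}^2=R^2(2+\frac{j+k}{100M^2})$, so they are $4r$-tie-free with $r=R/(1200M^2)$. Choose $R$ so large that the mixture is well separated, $r\ge10\sqrt{\log(MR)}$, $\Pb(\max_i\norm{z_i}>r)\le e^{-M}$, and $R^2/(20M)\ge\gap$. If $\max_i\norm{z_i}\le r$ and $\theta_0>0$, then $\theta_0\ge1/M$, and Theorem~\ref{thm:trap} gives $G(\bmu^t)\ge\gap$ for all $t$.

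Only the occupied component of smallest index can be exposed. So if $\theta_0=0$ and $m$ components are missed, this component has $m+1$ centers and every other occupied component has one. Summing over the set of missed components,
\[
\Pb(\theta_0=0)\le\frac{M!}{M^M}\sum_{m\ge0}\binom Mm\frac1{(m+1)!}
\le e\sqrt M\,e^{-M}\sum_{m\ge0}\frac{M^m}{m!\,(m+1)!}\le\frac e2\,e^{-M+2\sqrt M}.
\]
The last step uses $2\sum_m\frac{x^{2m+1}}{m!(m+1)!}\le(\sum_m\frac{x^m}{m!})^2$ at $x=\sqrt M$. Adding $e^{-M}$ proves the claim.

\paragraph{Theorem~\ref{thm:worst}(b):}
We use the following special case of a known result.

\begin{lemma}[{\cite[Theorems 3.1 and 3.2]{sn}, with $\lambda=2/5$}]\label{lem:local}
There is a universal $C$ such that, if the mixture is $\xi$-separated with $\xi\ge C\sqrt{\log M}$ and $\norm{\mu_i^0-\ms_i}\le2\xi/5$ for all $i$, then EM and first-order EM with $s\in(0,1)$ converge to $\bmu^*$.
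\end{lemma}

The labels are distinct with probability $M!/M^M\ge2e^{-M}$. Independently, $\max_i\norm{z_i}\le\sqrt d+\sqrt{2\log(2M)}$ with probability at least $1/2$. On both events, Lemma~\ref{lem:local} applies after permuting the centers.

\paragraph{Theorem~\ref{thm:every}:}
Let $N_2$ be the number of components with at least two centers. We have $\E U/M\to1/e$ and $\E N_2/M\to1-2/e$. By the bounded-differences inequality, $U\le0.38M$ and $N_2\ge0.26M$ with probability $1-e^{-\Omega(M)}$.

Condition on such a value of $N_2$ and such an occupied set. The occupied set determines the exposed set, which has at most $U$ elements. Hence at least $0.24M$ occupied components are unexposed. By symmetry, the components with at least two centers form a uniformly random $N_2$-subset of the occupied set. The expected number of unexposed ones among them exceeds $0.06M$. Hoeffding's inequality for sampling without replacement now gives $\theta_0\ge1/20$ with probability $1-e^{-\Omega(M)}$.

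Choose $0<\rho\le1/2000$ so that the $v_j$ are $4\rho$-tie-free, and set $r=\rho R$. For large $R$ we have $r\ge10\sqrt{\log(MR)}$ and $\Pb(\max_i\norm{z_i}>r)\le e^{-M}$, and Theorem~\ref{thm:trap} applies. \qed

\subsection{Proof of Theorem~\ref{thm:typical}}\label{sec:typical}

From now on $M$ is large, $R=\sigma\sqrt d$, $\kappa=1+\sigma^2$ and $\eps=(\log M)^{-3/4}$. Every $o(\cdot)$ denotes a deterministic bound, uniform in the indices and in $t$. Let $\Orth$ be the event that the means are $(R,\eps)$-orthogonal. Bernstein's inequality gives $\Pb(\Orth^c)\le2M^2e^{-\Omega(\eps^2d)}=o(1)$. On $\Orth$ the mixture is $1.41R$-separated, and hence well separated.

Call an event $\mathcal E$ \emph{overwhelming} if $\Pb(\Orth\setminus\mathcal E)=e^{-\omega(M)}$, where the probability is over both the means and the initialization. By Markov's inequality, for each fixed $K$, typical means then satisfy $\Pb(\mathcal E^c\mid\bmu^*)\le e^{-KM}$. We use two elementary facts. In both, $p\to0$ is deterministic and $p'=(\log\frac1p)^{-1/2}$.
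\begin{enumerate}
\item[(F1)] A sum of independent $[0,1]$-valued variables with total mean at most $pM$ is overwhelmingly $o(M)$. Indeed, by Chernoff's bound it exceeds $p'M$ with probability at most $(ep/p')^{p'M}$.
\item[(F2)] Overwhelmingly, every set of at most $pM$ components contains the labels of only $o(M)$ centers. Indeed, some such set contains the labels of at least $p'M$ centers with probability at most $4^Mp^{p'M}$.
\end{enumerate}

Call center $i$ \emph{regular} if $|\norm{z_i}^2-d|\le\eps d$ and $|\ip{z_i}{\ms_j}|\le\eps R\sqrt d$ for all $j$. Given means in $\Orth$, the centers are independently irregular with probability $o(1)$. By (F1), overwhelmingly only $o(M)$ are irregular. A regular center has $\norm{z_i}\le0.55R$ and, at $\bmu^0$,
\begin{equation}\label{eq:regular}
a_{ji}^2=(1+o(1))\,d\quad\text{if }j=\ell(i),\qquad
a_{ji}^2=(1+o(1))(2\sigma^2+1)\,d\quad\text{otherwise}.
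\end{equation}

\subsubsection{A condition that determines the limiting likelihood}

\begin{lemma}\label{lem:settle}
Fix $\delta>0$, assume $\Orth$, and run either algorithm. Suppose that some iterate $\bmu^{t_0}$ is $r$-anchored on a set $P$, where $r=o(R)$ and $|P|=M-o(M)$. If $U\ge\delta M$, suppose also that some center of $\bmu^{t_0}$ has norm $o(R)$. Then $|\Gamma-U/M|\le3\delta$ for large $M$.
\end{lemma}

\begin{proof}
Enlarging $r$, we may assume that $r\ge10\sqrt{\log(MR)}$. Let $Y=[M]\setminus\ell(P)$ and $u=|Y|$, so that $U\le u\le U+o(M)$. Put $\beta_t=B(\bmu^t)/R^2$. By~\eqref{eq:gap} with $p=\eps$,
\begin{equation}\label{eq:beta}
(1-\eps)\beta_t-o(1)\le2G(\bmu^t)/R^2\le\beta_t+o(1).
\end{equation}
If $U<\delta M$, then $\beta_{t_0}\le2u/M+o(1)$. Hence $0\le\Gamma\le2\delta+o(1)$, which suffices.

Suppose that $U\ge\delta M$. The center of small norm gives $\beta_{t_0}\le u/M+o(1)$. By~\eqref{eq:beta} and the monotonicity of $G$,
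\begin{equation}\label{eq:upper}
\beta_t\le u/M+o(1)\qquad\text{for all }t\ge t_0 .
\end{equation}
Assume that $\bmu^t$ is $r$-anchored on $P$, and let $m_t=\min\{R,\min_i\norm{\mu_i^t}\}$. Group the components in $Y$ by nearest center. Those whose nearest center lies in $P$ have $b_j^2\ge\frac32R^2$. Consider a group of $n$ components with nearest center $i\notin P$, and let $S$ be the sum of their means. By~\eqref{eq:orth}, $\norm S^2\le(n+\eps n^2)R^2$. Since $2\ip S{\mu_i^t}\le\frac2n\norm S^2+\frac n2\norm{\mu_i^t}^2$, the sum of $b_j^2$ over this group is at least
\[
n(1-\eps)R^2-2\ip S{\mu_i^t}+n\norm{\mu_i^t}^2\ge n\big((1-3\eps)R^2+m_t^2/2\big)-2R^2 .
\]
There are $o(M)$ such groups, so
\[
\beta_t\ge\frac uM\Big(1+\frac{m_t^2}{2R^2}\Big)-o(1).
\]
Comparison with~\eqref{eq:upper} gives $\beta_t=u/M+o(1)$ and $m_t=o(R)$. Consequently $b_j\le(1+o(1))R$ for all $j$, whereas $a_{ji}\ge(\sqrt2-o(1))R$ for $i\in P$ and $j\ne\ell(i)$. So $\bmu^t$ is $r$-locked, and $\bmu^{t+1}$ is $r$-anchored by Lemma~\ref{lem:step}(a). None of the error terms depends on $t$. By induction $\beta_t=U/M+o(1)$ for all $t\ge t_0$, and~\eqref{eq:beta} completes the proof.
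\end{proof}

\subsubsection{The first iteration}

The next two lemmas concern the weights at $\bmu^0$ and are proved in the appendix.

\begin{lemma}\label{lem:hubs}
Overwhelmingly, there is a set $H$ of $o(M)$ centers with $\sum_{j\text{ missed}}\sum_{i\notin H}W_{ji}=o(M)$.
\end{lemma}

\begin{lemma}\label{lem:own}
Overwhelmingly, $\sum_{j\text{ occupied}}\sum_{i:\ell(i)\ne j}W_{ji}=o(M)$. For every deterministic $\eta=o(1)$, overwhelmingly all but $o(M)$ centers have $W_{\ell(i)i}\ge\eta$.
\end{lemma}

Each row of $W$ has entropy at most $\log M$. Lemma~\ref{lem:weights}(b) and Jensen's inequality therefore give $\sum_i\norm{\nu_{ji}}\le\sqrt{2\log M}$. By~\eqref{eq:T} and the two lemmas, overwhelmingly
\[
\sum_{i\notin H}n_i\norm{T_i-\ms_{\ell(i)}}\le2R\sum_{i\notin H}\sum_{j\ne\ell(i)}W_{ji}+M\sqrt{2\log M}\le\eta^3MR
\]
for some deterministic $\eta=o(1)$. By Lemma~\ref{lem:own}, all but $o(M)$ centers lie outside $H$ and have $n_i\ge\eta$. At most $\eta M$ of these can have $\norm{T_i-\ms_{\ell(i)}}>\eta R$. Thus $\bmu^1$ is $\eta R$-anchored on a set of $M-o(M)$ centers.

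If $U\ge\delta M$, the $o(M)$ centers of $H$ carry total load at least $\delta M-o(M)$. One of them has $1/n_i=o(1)$, and so $\norm{\mu_i^1}=o(R)$ by Lemma~\ref{lem:step}(b). By Lemma~\ref{lem:settle}, the event $|\Gamma-U/M|\le3\delta$ is overwhelming. Since $\delta$ is arbitrary, part~(a) follows. So does part~(b), because $U/M\to1/e$ in probability.

\subsubsection{The exponent}

Suppose that whenever $m$ distinct labels have been drawn, the next label is new with conditional probability at most $q(m/M)+o(1)$, where $q:[0,1)\to(0,1]$ is continuous. Take a union bound over the set of steps that repeat a label. For fixed $\theta\in(0,\frac12)$ this gives
\begin{equation}\label{eq:coupon}
\Pb(U\le\theta M)\le\exp\Big\{M\Big(\mathrm{Ent}(\theta)+\int_0^{1-\theta}\log q(x)\,dx+o(1)\Big)\Big\},
\end{equation}
where $\mathrm{Ent}$ is the binary entropy. For random initialization $q(x)=1-x$, and the rate tends to $-1$ as $\theta\to0$. By part~(a), typical means satisfy $\Pb(\Gamma\le\delta\mid\bmu^*)\le\Pb(U\le2\delta M)+e^{-2M}$. This proves the upper bound in~(c). The lower bound is Theorem~\ref{thm:worst}(b). \qed

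\subsection{Proof of Theorem~\ref{thm:pp}}

Fix means in $\Orth$. Let $D(x)$ be the distance from $x$ to the centers drawn so far, and let $X$ follow the mixture. Lemma~\ref{lem:weights}(c), applied after repeating a center if necessary, gives
\begin{equation}\label{eq:D}
d+(1-\eps)b_j^2-o(d)\le\E_jD(X)^2\le d+b_j^2 .
\end{equation}

\paragraph{Change of measure:}
By~\eqref{eq:D}, $\E D(X)^2\ge d/2$. Since $|D(x)-D(0)|\le\norm x$, we also have
\[
(\E D(X)^4)^{1/4}\le(\E D(X)^2)^{1/2}+2(\E\norm X^4)^{1/4}.
\]
The last term is $O(\sqrt d)$, because $\sigma$ is fixed. Thus $\E D(X)^4\le C_\sigma(\E D(X)^2)^2$ for every history. The density of $k$-means++ seeding with respect to random initialization is a product of $M-1$ factors of the form $D^2/\E D(X)^2$. By successive conditioning, its second moment is at most $C_\sigma^M$. By Cauchy--Schwarz, overwhelming events remain overwhelming. Hence Theorem~\ref{thm:typical}(a) holds, and overwhelmingly at most $\eta M$ centers are irregular, for some $\eta=o(1)$.

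\paragraph{Upper bound:}
Let
\[
q(x)=\frac{\kappa(1-x)}{\kappa(1-x)+x},\qquad\text{so that}\qquad\int_0^1\log q(x)\,dx=-\frac{\log\kappa}{\kappa-1}=-J .
\]
The next label equals $j$ with probability proportional to $\E_jD(X)^2$. Consider a history with $m>\eta M$ distinct labels and at most $\eta M$ irregular centers. Some center is regular, so~\eqref{eq:regular} and~\eqref{eq:D} give $\E_jD(X)^2\le(2\kappa+o(1))d$ for all $j$. An irregular center is within $\sqrt d$ of at most one mean, so $\E_jD(X)^2\ge(2-o(1))d$ for all but $\eta M$ components. The next label is therefore new with probability at most $q(m/M)+o(1)$. For $m\le\eta M$ this bound is trivial.

It follows that~\eqref{eq:coupon} bounds the probability that $U\le\theta M$ and at most $\eta M$ centers are irregular. The upper bound follows as in Section~\ref{sec:typical}.

\paragraph{Lower bound:}
Suppose that the first $m\ge1$ centers are regular and have distinct labels. Then $\E_jD(X)^2$ equals $(2+o(1))d$ for the labels already used, and $(2\kappa+o(1))d$ for the others. Since $\E_jD(X)^4=O(d^2)$, irregular offsets contribute only $o(d)$ to these expectations. The next center is thus regular, with a new label, with probability $(1+o(1))q(m/M)$. The same is true for $m=0$. As $q$ is decreasing, all $M$ steps have this outcome with probability at least $e^{-(J+o(1))M}$. In that case Lemma~\ref{lem:local} applies, because $0.55R\le\frac25\cdot1.41R$. \qed

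\subsection{Proof of Theorem~\ref{thm:first}}

It suffices to show that the hypotheses of Lemma~\ref{lem:settle} hold overwhelmingly. The three conclusions then follow as in Section~\ref{sec:typical}.

Let $r=\sigma/(4M^4)$. Then $r=o(R)$ and $r\ge\frac14\max\{M^2\sqrt d,\sigma^{1/3}\}$. Since $MR\le\sigma^3$, we have $r\ge10\sqrt{\log(MR)}$. Overwhelmingly, $\max_i\norm{z_i}\le\sqrt d+M\le r/2$.

Write $\ms_j=\sigma g_j$. For distinct $j,k,k'$,
\[
\norm{g_j-g_k}^2-\norm{g_j-g_{k'}}^2=\ip{g_k-g_{k'}}{g_k+g_{k'}-2g_j}
\]
is an inner product of two independent Gaussian vectors, so its density is $O(d^{-1/2})$. On $\Orth$, the two distances on the left sum to at most $3\sqrt d$. By a union bound over triples, the means are $4r$-tie-free with probability $1-o(1)$. We add this property to $\Orth$.

By~\eqref{eq:start} and Lemma~\ref{lem:weights}(a), each missed component $j$ initially gives weight at least $1/2$ to the centers labelled $h(j)$. By Lemma~\ref{lem:hubs}, overwhelmingly $h(j)\in\ell(H)$ for all but $o(M)$ missed $j$. So $o(M)$ components are exposed, and (F2) gives $f:=M-|P_0|=o(M)$.

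\paragraph{The first $N=\lfloor M/(2s)\rfloor$ iterates are locked:}
The update is
\[
\mu_i^{t+1}=\Big(1-\frac{sn_i}M\Big)\mu_i^t+\frac sM\sum_j\big(W_{ji}\ms_j+\nu_{ji}\big).
\]
For $t\le N$, it follows that $\mu_i^t$ is within $\norm{z_i}+st\le r$ of a convex combination of the means in which each $j\ne\ell(i)$ has coefficient at most $st/M\le1/2$. Such a combination lies in the convex hull of $\ms_{\ell(i)}$ and the midpoints of pairs of distinct means. By~\eqref{eq:orth}, each of these midpoints is within $1.3R$ of every mean. Using a center labelled $h(j)$, we obtain
\[
b_j\le\max\{\norm{\ms_j-\ms_{h(j)}},\,1.3R\}+r\qquad\text{for all }j\text{ and }t\le N.
\]
For $i\in P_0$ and $j\ne\ell(i)$, the distance $\norm{\ms_j-\ms_{\ell(i)}}$ exceeds this maximum by at least $4r$. So for $t\le N$, if $\bmu^t$ is $r$-anchored on $P_0$, then it is $r$-locked. By Lemma~\ref{lem:step}(a) and induction, $\bmu^0,\dots,\bmu^N$ are all $r$-locked on $P_0$.

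\paragraph{Some center comes close to the origin:}
By~\eqref{eq:ascent}, each step lowers $G$ by at least $\frac s{2M^2}\sum_in_i^2\norm{T_i-\mu_i^t}^2$. Also $G(\bmu^0)\le2R^2$ by~\eqref{eq:gap}, and $N\ge M/(4s)$. Hence at some time $t_0<N$,
\[
\sum_in_i^2\norm{T_i-\mu_i^{t_0}}^2\le16MR^2 .
\]
Suppose that $U\ge\delta M$. By Lemma~\ref{lem:step}(a), the $f$ centers outside $P_0$ carry total load at least $\delta M/2$. Let $L=\delta M/(4f)$, so that $1/L=o(1)$. The centers with $n_i\ge L$ carry load at least $\delta M/4$, and their squared loads sum to at least $L\delta M/4$. One of them therefore has $\norm{T_i-\mu_i^{t_0}}^2\le64R^2/(\delta L)$. It also has $\norm{T_i}=o(R)$ by Lemma~\ref{lem:step}(b). Thus $\norm{\mu_i^{t_0}}=o(R)$, and Lemma~\ref{lem:settle} applies. \qed

\appendix

\section{Proofs of Technical Lemmas}

Throughout the appendix, $Z\sim\N(0,I_d)$.

\subsection{Proof of Lemma~\ref{lem:weights}}

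For random variables $y_k$ and $p\in(0,1]$, subadditivity of $x\mapsto x^p$ and Jensen's inequality give
\begin{equation}\label{eq:lse}
\E\log\sum_ke^{y_k}\le\frac1p\log\sum_k\E e^{py_k}.
\end{equation}

(a) Let $v=\mu_i-\ms_j$, $v_k=\mu_k-\mu_i$ and $X'=\mu_i-v/3+Z$. The law of $X'$ has Kullback--Leibler divergence $2\norm v^2/9$ from $\N(\ms_j,I_d)$. A change of measure and Jensen's inequality give
\[
\log W_{ji}\ge\E\log w_i(X')-2\norm v^2/9 .
\]
Now $-\log w_i(X')=\log\sum_ke^{y_k}$ with $y_k=\ip{v_k}{Z-v/3}-\norm{v_k}^2/2$, and
\[
\E e^{y_k/2}=\exp\big(-\norm{v_k}^2/8-\ip{v_k}v/6\big)\le e^{\norm v^2/18}.
\]
By~\eqref{eq:lse}, $-\E\log w_i(X')\le2\log M+\norm v^2/9$. This proves the lower bound.

For the upper bound, write $a=a_{ji}$ and $b=b_j$, and assume that $a>b$. Let $k$ be a center nearest to $\ms_j$, so that $\norm{\mu_i-\mu_k}\le a+b$. Since $w_i\le(w_i/w_k)^p$ for $p\in(0,1]$,
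\[
W_{ji}\le\exp\big(p^2(a+b)^2/2-p(a^2-b^2)/2\big).
\]
Take $p=(a-b)/(2(a+b))$.

(b) Let $m=\nu_{ji}/W_{ji}$. Apply Jensen's inequality under the law of $X$ reweighted by $w_i/W_{ji}$:
\[
e^{\norm m^2}\le\E_j\big[w_i(X)e^{\ip m{X-\ms_j}}\big]/W_{ji}\le e^{\norm m^2/2}/W_{ji}.
\]
Hence $\norm m^2\le2\log(1/W_{ji})$.

(c) The last two inequalities follow by keeping a single center. For the first, the quantity to be bounded equals $d-2\E\log\sum_ke^{y_k}$, where $y_k=\ip Z{\mu_k-\ms_j}-a_{jk}^2/2$. Since $\E e^{py_k}\le e^{-p(1-p)b_j^2/2}$, the claim follows from~\eqref{eq:lse}. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

(a) Let $i\in P$ and $k=\ell(i)$. Lemma~\ref{lem:weights}(a) gives $n_i\ge W_{ki}\ge M^{-2}e^{-r^2/3}$, and $W_{ji}\le e^{-r^2/2}$ for $j\ne k$. The first assertion follows from $M^2e^{-r^2/2}\le1/2$. The function $w\sqrt{2\log(1/w)}$ increases on $(0,e^{-1/2})$, so $\norm{\nu_{ji}}\le re^{-r^2/2}$ for $j\ne k$. By~\eqref{eq:T},
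\begin{align*}
\norm{T_i-\ms_k}&\le\frac{\norm{\nu_{ki}}}{W_{ki}}+\frac{M(2R+r)e^{-r^2/2}}{W_{ki}}\\
&\le\sqrt{\tfrac23r^2+4\log M}+3M^3Re^{-r^2/6}\le0.85r+1\le r .
\end{align*}
Both algorithms move $\mu_i$ to a point of the segment from $\mu_i$ to $T_i$, so it stays within $r$ of $\ms_k$.

(b) The numbers $\alpha_j=W_{ji}/n_i$ form a probability vector with $\alpha_j\le1/n_i$ and $\alpha_j\le W_{ji}$. By Lemma~\ref{lem:weights}(b) and Jensen's inequality,
\[
\Big\|T_i-\sum_j\alpha_j\ms_j\Big\|\le\sum_j\alpha_j\sqrt{2\log(1/\alpha_j)}\le\sqrt{2\log M}.
\]
Now apply~\eqref{eq:orth} to $\alpha$ and to $\alpha-e_j$, using $\norm\alpha^2\le1/n_i$ and $\norm{\alpha-e_j}^2\le1+1/n_i$. \qed

\subsection{Proof of Lemma~\ref{lem:hubs}}

Let $\gamma=(\log M)^{-1/8}$ and $k=\lceil\gamma M\rceil$. Condition on the labels. By (F2), we may assume that at least $k$ components are occupied. Each vector $v_i=\mu_i^0/\sqrt\kappa$ has law $\N(0,I_d)$. For occupied $j$, write the shortest $v_i$ with label $j$ as $\rho_ju_j$, where $\rho_j$ is its norm. The pairs $(\rho_j,u_j)$ are independent. By rotation invariance, $u_j$ is uniform on the sphere and independent of $\rho_j$.

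Let $A$ consist of the $k$ occupied components with smallest $\rho_j$, and set
\[
\rho=\max_{j\in A}\rho_j,\qquad H=\{i:\norm{v_i}\le\rho+\gamma\}.
\]
We first show that three properties hold overwhelmingly.

\emph{(i) $|H|=o(M)$.} Partition $[0,\infty)$ into intervals of length $\gamma$, and let $\lambda_m$ be the expected number of $\rho_j$ in the $m$th interval. The density of the $\chi_d$ distribution is bounded by a universal constant $C$. Hence $\lambda_m\le C\gamma M$, and also $\sum_m\lambda_m\le M$. Let $n=\lceil M/\sqrt{\log(1/\gamma)}\rceil$. Some interval contains $n$ of the $\rho_j$ with probability at most
\[
\sum_m\lambda_m^n/n!\le M(C\gamma M)^{n-1}/n!=e^{-\omega(M)}.
\]
Otherwise the centers in $H$ have at most $k+2n=o(M)$ distinct labels, and (F2) applies.

\emph{(ii) $\rho\ge\sqrt d/2$.} The expected number of $j$ with $\rho_j<\sqrt d/2$ is at most $Me^{-\Omega(d)}$. So there are $k$ such components with probability at most $(Me^{-\Omega(d)})^k=e^{-\omega(M)}$.

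\emph{(iii) Some $A'\subseteq A$ with $|A'|\ge k/2$ has $\ip{u_j}{u_{j'}}\le\eps$ for all distinct $j,j'\in A'$.} Given the $\rho_j$, reveal the directions $u_j$, $j\in A$, one at a time. Discard a direction if its inner product with an earlier one exceeds $\eps$. Each is discarded with conditional probability at most $Me^{-d\eps^2/2}$. So half or more are discarded with probability at most $2^k(Me^{-d\eps^2/2})^{k/2}$. This is $e^{-\omega(M)}$, because $d\eps^2\ge(\log M)^{3/2}$.

\medskip
Now fix labels and initial centers that satisfy (i)--(iii). Let $\tau=\sqrt{2\log M}$. We claim that, with probability $1-o(1)$ over an independent $Z$,
\begin{equation}\label{eq:max}
\max_i\ip Z{v_i/\norm{v_i}}\le\tau\qquad\text{and}\qquad\max_{j\in A'}\ip Z{u_j}\ge\tau-\gamma/4 .
\end{equation}
The first inequality fails with probability at most $Me^{-\tau^2/2}/\tau=o(1)$. For the second we use Slepian's inequality~\cite{slepian}: among centered Gaussian vectors with unit variances, raising the correlations makes the maximum stochastically smaller. The maximum over $A'$ therefore dominates $\sqrt\eps\,y_0+\sqrt{1-\eps}\max_{j\in A'}y_j$, where $y_0$ and the $y_j$ are independent standard normals. Since $\gamma M/2\le|A'|\le M$, this variable equals
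\[
\tau+O_{\Pb}\Big(\sqrt\eps+\eps\tau+\frac{\log\log M}{\tau}\Big)=\tau+O_{\Pb}\big((\log M)^{-1/4}\big),
\]
which proves~\eqref{eq:max}.

The weight $w_i(\sqrt\kappa Z)$ is proportional to $e^{\kappa S_i}$, where $S_i=\ip Z{v_i}-\norm{v_i}^2/2$. Assume~\eqref{eq:max}, and note that $\rho\ge4\tau$ by (ii). The concave function $x\mapsto x(\tau-\gamma/4)-x^2/2$ attains its minimum over $[0,\rho]$ at $\rho$. Hence
\[
\max_iS_i\ge\rho(\tau-\gamma/4)-\rho^2/2,\qquad\text{while}\qquad
\max_{i\notin H}S_i\le(\rho+\gamma)\tau-(\rho+\gamma)^2/2 .
\]
The first bound exceeds the second by at least $\gamma\rho/2\ge\gamma\sqrt d/4$. Since $\gamma\sqrt d\ge(\log M)^{11/8}$,
\begin{equation}\label{eq:leak}
\E\sum_{i\notin H}w_i(\sqrt\kappa Z)\le o(1)+Me^{-\gamma\sqrt d/4}=o(1).
\end{equation}

Given the labels and $\bmu^0$, the missed means are still independent with law $\N(0,\sigma^2I_d)$. A sample from a missed component thus has marginal law $\N(0,\kappa I_d)$. So the variables $\sum_{i\notin H}W_{ji}\in[0,1]$, for missed $j$, are conditionally independent, and each has the mean in~\eqref{eq:leak}. Fact (F1) completes the proof. \qed

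\subsection{Proof of Lemma~\ref{lem:own}}

Assume $\Orth$. Call an occupied component $j$ \emph{clean} if some regular center has label $j$, and no center with another label is within $0.7R$ of $\ms_j$. The means are $1.41R$-separated, and regular offsets have norm at most $0.55R$. So only irregular centers can prevent an occupied component from being clean, and each affects at most two components. Overwhelmingly, all but $o(M)$ occupied components are clean. By (F2), all but $o(M)$ centers then have clean labels.

For clean $j$, Lemma~\ref{lem:weights}(a) gives
\[
\sum_{i:\ell(i)\ne j}W_{ji}\le\eta':=Me^{-(0.15R)^2/8}=o(1),
\]
which proves the first assertion. It also shows that $W_{ji}\ge\widetilde W_i-\eta'$ whenever $\ell(i)=j$ is clean, where
\[
\widetilde W_i=\E_Z\frac{e^{-\norm{Z-z_i}^2/2}}{\sum_{k:\ell(k)=\ell(i)}e^{-\norm{Z-z_k}^2/2}}.
\]

Call a component \emph{bad} if one of its centers has $\widetilde W_i<\eta+\eta'$. Let $p_n$ be the probability that a component with $n$ centers is bad. We claim that $p_n\to0$ for each fixed $n$. Number its offsets $z_1,\dots,z_n$. The $k$th term of the denominator is proportional to $e^{\sqrt d\,(y_k-\beta_k)}$, where
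\[
y_k=\ip Z{z_k}/\sqrt d,\qquad\beta_k=(\norm{z_k}^2-d)/(2\sqrt d).
\]
Given the offsets, $(y_k)$ is a centered Gaussian vector with covariance $\Sigma=(\ip{z_k}{z_{k'}}/d)$. As $d\to\infty$, we have $\Sigma\to I_n$ in probability, while $\E\beta_k^2=1/2$. Suppose that $\norm{\Sigma-I_n}_{\mathrm{op}}\le1/2$ and $\max_k|\beta_k|\le L$. For each $i$, the coordinate $y_i$ then exceeds all the others by $2L$ with probability at least some $c(n,L)>0$, and so $\widetilde W_i\ge c(n,L)/n$. Thus $\limsup_{M\to\infty}p_n\le n/(2L^2)$ for every $L$, which proves the claim.

Given the labels, the components are bad independently. For every $n_0$, the expected number of bad components is at most $M\max_{n\le n_0}p_n+M/n_0$. It is therefore $o(M)$, uniformly in the labels. By (F1) and (F2), overwhelmingly only $o(M)$ centers have a bad label. Every center whose label is clean and not bad has $W_{\ell(i)i}\ge\eta$. \qed

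\end{document}
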